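# Fair Regression with Infinitely Many Groups: Wasserstein Barycenters and Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many disjoint groups, any regression estimator can be post-processed to satisfy Demographic Parity on average over the data, for every distribution, at a vanishing cost over the optimal fair risk. We determine what becomes of this guarantee when the sensitive attribute is continuous or multivariate and the protected groups form an arbitrary infinite family. Exact fairness is then incompatible with uniformly small excess risk. The optimal trade-off between the two is given, up to one logarithm, by the combinatorial discrepancy of the family. For halfspaces in $\mathbb R^d$, with $N$ unlabeled observations and excess risk $\epsilon$, the minimax unfairness is of exact order $N^{-1/2}(N\epsilon^2)^{-1/(2d)}$. For boxes in any fixed dimension it is $1/(N\epsilon)$ up to logarithms. For every VC class it is polynomially smaller than the rate $N^{-1/2}$ of uniform convergence. The upper bounds are attained by one post-processing procedure, and they need no density or smoothness assumption.

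## 1 Introduction

Many of the attributes on which predictions should not depend are not categorical. Age, parental income and the ethnic composition of a neighbourhood are examples. They define infinitely many overlapping groups, and a prediction can treat a few coarse categories equally while discriminating against a group that cuts across them [13].

For a finite sensitive attribute, Chzhen, Denis, Hebiri, Oneto and Pontil [7] showed that the optimal prediction under Demographic Parity is described by a Wasserstein barycenter (see also [14]). They estimated it by post-processing, with a striking guarantee. When probabilities include the randomness of the data, the violation of fairness between two groups is of order one over the smaller group size, for every distribution and every base estimator. Concentration would only give the square root of this quantity. Their proof ranks the new individual among the observations with the same sensitive attribute. When the attribute is continuous, there are no such observations.

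In this paper we show that the phenomenon persists for arbitrary families of groups, and we find its exact extent. Uniform convergence measures how unbalanced the groups are under random signs. The optimal fairness guarantee is governed instead by how unbalanced they remain under the best possible weighting, that is, by *discrepancy*.

As an example, suppose that a salary prediction should not depend on the pair (age, parental income), and fix a small tolerance on the excess risk. Uniform convergence gives unfairness $N^{-1/2}$ both over rectangles and over half-planes. We prove that the true orders are $N^{-1}$, up to logarithms, for rectangles and $N^{-3/4}$ for half-planes. Thus all intersections of an age bracket with an income bracket can be protected simultaneously, almost as well as the disjoint groups of [7].

**Contributions and organization.** Section 2 states the minimax trade-off between risk and unfairness for every infinite family of groups (Theorem 2.3), and its sharp form for halfspaces (Corollary 2.4). Section 3 describes the procedure. Section 4 gives its fairness and risk guarantees and the matching lower bound. It also shows that the procedure converges to the barycenter prediction, and that it competes with any prediction that is fair only on the given family. All proofs are in the appendix.

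**Related work.** For finitely many disjoint groups, Chzhen and Schreuder [8] sharpened the guarantee of [7] to exact parity. Minimax theory and other losses are treated in [8, 10, 11], again for a finite attribute. Continuous attributes have been handled by penalization [16] and by binning [19]. For classification with a VC class of subgroups, Kearns et al. [13] obtain unfairness of order $N^{-1/2}$, up to logarithms, and we use their weighting of groups by size. To our knowledge, no faster distribution-free rate for a consistent fair regression method, and no matching lower bound, has been published for such classes.

Conditional coverage in conformal prediction raises related questions [5]. For guarantees conditional on the sample, the order $N^{-1/2}$ cannot be improved there [4]. Closest to our procedure is the method of Gibbs, Cherian and Candès [12], who include the test point in a quantile regression and use exchangeability. Their guarantee is exact for finite-dimensional classes, and its error depends on a regularization parameter otherwise. We borrow this symmetric treatment of the test point. Their target is one known coverage level, whereas ours is an entire unknown distribution.

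Our complexity measure is essentially the inverse of the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran [3], who related it to discrepancy and determined its order for halfspaces. We also use the entropy theorem of Rudelson and Vershynin [20], and we draw on Haar-based thinning [9] and on the stabilizing effect of bagging [21].

**Notation.** We write $[N]=\{1,\dots,N\}$, and $a\wedge b$, $a\vee b$ for the minimum and maximum. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $\lesssim_d$ and $\asymp_d$ depend only on $d$. The distribution and quantile functions of $\mu$ are $F_\mu$ and $Q_\mu$, and $\mathcal W_2$ is the Wasserstein-2 distance.

## 2 The problem

Let $(X,S,Y)$ consist of features, a sensitive attribute in a standard Borel space $\mathcal S$, and a response. The regression function $f^*(x,s)=\mathbf E[Y\mid X=x,S=s]$ takes values in $[0,1]$. The protected groups form a family $\mathcal A$ of Borel subsets of $\mathcal S$, to which we always add $\mathcal S$ itself. As usual, traces of $\mathcal A$ on samples and suprema over $\mathcal A$ are assumed measurable.

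A base estimator $\hat f$ with values in $[0,1]$ is built from separate labeled data, and is held fixed except in Corollary 4.3. We observe i.i.d. pairs $(X_i,S_i)$, $i\in[N]$, with $N\ge2$. The first $N-1$ are the unlabeled sample, and $(X,S)=(X_N,S_N)$ is the new individual. Put
$$Z_i=\hat f(X_i,S_i),\qquad Z=Z_N,\qquad W_i=(S_i,Z_i).$$
The law $P$ of $W_i$ is an arbitrary distribution on $\mathcal S\times[0,1]$. A *post-processing* is a possibly randomized real function $\hat g$ of $W_1,\dots,W_N$.

**Definition 2.1 (Unfairness).** With $\mathbf P$ taken over all the randomness,
$$\mathcal U_P(\hat g)=\sup_{A\in\mathcal A,\ t\in\mathbb R}\big|\mathbf P(\hat g\le t,\ S\in A)-\mathbf P(\hat g\le t)\,\mathbf P(S\in A)\big|.$$

The law of the prediction in a group of probability $p$ is then within Kolmogorov–Smirnov distance $\mathcal U_P(\hat g)/p$ of its overall law.

The characterization of [7, 14] carries over directly to general $\mathcal S$. Let $\nu_s$ be the law of $Z$ given $S=s$, and let $\bar Q=\mathbf E\,Q_{\nu_S}$. Let $U$ be the rank $F_{\nu_S}(Z)$, randomized at atoms. Then $U$ is uniform, independent of $S$, and $Z=Q_{\nu_S}(U)$. If $G$ is independent of $S$ and has law $\nu$, then
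$$\mathbf E(G-Z)^2\ \ge\ \mathbf E\,\mathcal W_2^2(\nu_S,\nu)=\mathbf E\int_0^1(Q_{\nu_S}-Q_\nu)^2\ \ge\ \mathbf E(\bar Q(U)-Z)^2=:\mathcal R^*(P).\tag{1}$$
So $\bar Q(U)$ is the optimal fair prediction, and its law is the barycenter of the $\nu_s$. We define the excess risk and the minimax unfairness by
$$\mathcal E_P(\hat g)=\mathbf E(\hat g-Z)^2-\mathcal R^*(P),\qquad \delta_N(\epsilon)=\inf\Big\{\sup_P\mathcal U_P(\hat g)\ :\ \sup_P\mathcal E_P(\hat g)\le\epsilon\Big\}.$$

**Definition 2.2 (Weighted discrepancy).** Given points $s_1,\dots,s_m\in\mathcal S$ and $u\in\mathbb R^m$, let $\|u\|_{\mathcal A}=\max_{A\in\mathcal A}|\sum_{j:s_j\in A}u_j|$. Set
$$\kappa(m)=\max_{s_1,\dots,s_m}\ \min_{\|u\|_1=m}\|u\|_{\mathcal A}.$$

Restricting the minimum to $u\in\{-1,1\}^m$ gives the usual combinatorial discrepancy, which is therefore an upper bound on $\kappa(m)$.

**Theorem 2.3 (Optimal trade-off).** Let $\mathcal A$ be any infinite family, and put
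$$\Gamma_N(m)=\max_{m\le j\le N}\frac{\kappa(j)}{\sqrt{jN}}.$$
For all $40\le m\le N$,
$$\delta_N\big(c\sqrt{m/N}\big)\ge c\,\Gamma_N(m)\qquad\text{and}\qquad \delta_N\big(C\sqrt{m/N}\big)\le C\log(2N/m)\,\Gamma_N(m).$$

Every infinite family has $\kappa\ge1/4$ (Lemma A.2). Taking $m=N$ shows that an exactly fair procedure has worst-case excess risk at least $c$, for every sample size. When $\kappa$ is bounded by a power of $m$ below $1/2$, the corresponding upper bound holds without the logarithm.

**Corollary 2.4.** Let $CN^{-1/2}\le\epsilon\le c$.

1. For halfspaces in $\mathbb R^d$, $d\ge1$,
$$\delta_N(\epsilon)\asymp_d N^{-1/2}(N\epsilon^2)^{-1/(2d)}.$$
2. For axis-parallel boxes in $\mathbb R^d$,
$$\frac{c}{N\epsilon}\le\delta_N(\epsilon)\lesssim_d\frac{\log^{d-1/2}N}{N\epsilon}.$$
3. The upper bound in item 1 holds for every family of VC dimension at most $d$, where $d\ge2$.

**The case of halfspaces.** Zero unfairness over halfspaces is equivalent to independence from $S$, so this family expresses full Demographic Parity. Item 1 gives a sharp threshold. A sequence $\delta_N$ of unfairness levels can be guaranteed together with uniformly vanishing excess risk if and only if
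$$\delta_N\,N^{\frac12+\frac1{2d}}\to\infty.$$
At the other end of the curve, excess risk and unfairness are both of order $N^{-1/2}$.

## 3 General form of the estimator

The estimator has two parameters, a tolerance $\Delta>0$ and a weight $\eta\in(0,1]$. It is built in three steps.

**A relaxed barycenter problem.** For $H\subset[N]$, consider the following linear program in probability measures $\nu$ and $(\pi_i)_{i\in H}$ on the grid $\{0,1/N,\dots,1\}$:
$$\mathrm{val}(H)=\min\Big\{\sum_{i\in H}\int(y-Z_i)^2\,d\pi_i(y)\ :\ \big\|\big(F_{\pi_i}(t)-F_\nu(t)\big)_{i\in H}\big\|_{\mathcal A}\le\Delta\ \text{ for all }t\Big\}.\tag{2}$$
The seminorm refers to the points $(S_i)_{i\in H}$. The program is feasible, since one can take $\pi_i=\nu$. Let $(\nu^H,(\pi_i^H)_{i\in H})$ be the solution of smallest Euclidean norm. It depends only on $(W_i)_{i\in H}$ and treats these points symmetrically.

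**Averaging.** Let $\mathbb E_H$ denote the average over all $2^N$ subsets, and put
$$\pi_i=\mathbb E_H[\pi_i^H\mid i\in H],\qquad \nu_i^+=\mathbb E_H[\nu^H\mid i\in H],\qquad \nu_i^-=\mathbb E_H[\nu^H\mid i\notin H].\tag{3}$$

**Removing the individual's influence on the barycenter.** Program (2) aligns $\pi_N$ with $\nu_N^+$. This is not enough for fairness, because $\nu_N^+$ itself depends on $S_N$. We spend a probability $\eta$ on replacing it by $\nu_N^-$, which does not. Define
$$V_i=F_{\nu_i^-}-(1-\eta)F_{\nu_i^+},\qquad \bar V_i(t)=\eta\wedge\max_{t'\le t}V_i(t'),\qquad \hat F_i=(1-\eta)F_{\pi_i}+\bar V_i.\tag{4}$$
The step function $V_i$ equals $0$ for $t<0$ and $\eta$ for $t\ge1$. Hence $\bar V_i/\eta$ and $\hat F_i$ are distribution functions on the grid.

> **Algorithm 1.** *Input:* $\hat f$, the unlabeled sample, the new point, $\Delta$, $\eta$.
>
> 1. Append the new point to the sample and compute $Z_1,\dots,Z_N$.
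> 2. Compute $\pi_N,\nu_N^+,\nu_N^-$ from (2) and (3).
> 3. Return $\hat g$ drawn from the distribution function $\hat F_N$ in (4).

**Remark 3.1.** Each average in (3) can be replaced by an average over $N^3$ independent random subsets. This changes $\hat F_N$ by $O(1/N)$ in expected supremum norm, which affects only the constants in our bounds. For halfspaces or boxes in fixed dimension, (2) has polynomial size, so the procedure runs in polynomial time.

## 4 Statistical analysis

Except in Theorem 4.4, $\hat g$ denotes the output of Algorithm 1.

**Fairness for every distribution.** As in [7], we give one guarantee that averages over the sample and one that conditions on it.

**Proposition 4.1 (Fairness guarantees).** Let $\mathcal D=(W_1,\dots,W_{N-1})$. For all $\mathcal A$, $P$, $\Delta$ and $\eta$,
$$\mathcal U_P(\hat g)\le\frac{4\Delta}N+\frac C{N\eta},\tag{5}$$
$$\sup_{A,t}\ \mathbf E\big|\mathbf P(\hat g\le t,S\in A\mid\mathcal D)-\mathbf P(\hat g\le t\mid\mathcal D)\,\mathbf P(S\in A)\big|\le\frac{4\Delta}N+\frac C{N\eta}+\frac C{\sqrt N}.\tag{6}$$

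By (6), the fast rate in (5) does not come from large violations cancelling across samples.

**Accuracy.** On a sample, even the optimal fair prediction typically has imbalances of order $\sqrt N$. It is therefore infeasible in (2) when $\Delta\ll\sqrt N$. The next result shows that it can be repaired cheaply. Put
$$\Theta_N(m)=\frac1{\sqrt m}+\sum_{m<j\le N}\frac{\kappa(j)}{j^{3/2}}.$$

**Theorem 4.2 (Risk guarantee).** There is an absolute constant $C_0$ with the following property. Let $m\in[N]$, $\eta=\sqrt{m/N}$ and $\Delta=C_0\sqrt N\,\Theta_N(m)$. Then for every $\mathcal A$ and every $P$,
$$\mathcal E_P(\hat g)\le C\sqrt{m/N},\qquad \mathcal U_P(\hat g)\le C\,\Theta_N(m)/\sqrt N.$$

The proof reveals the binary digits of the ranks $U_i$ one at a time. At each step it erases a small fraction of them, chosen by duality, so that the remaining digits are balanced within all groups.

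Let $g^*$ be the optimal fair prediction in (1) for the score $f^*(X,S)$.

**Corollary 4.3 (Estimation guarantee).** With the parameters of Theorem 4.2,
$$\mathbf E\big(\hat g-f^*(X,S)\big)^2\le\mathbf E\big(g^*-f^*(X,S)\big)^2+2\,\mathbf E\big|\hat f(X,S)-f^*(X,S)\big|+C\sqrt{m/N}.$$
Suppose further that $\mathcal A$ consists of the halfspaces or of the boxes of $\mathbb R^d$, and that $f^*(X,S)$ has no atoms conditionally on $S$. If $m/N\to0$ and $\mathbf E|\hat f-f^*|\to0$, then $\mathbf E|\hat g-g^*|\to0$.

**Optimality.** The lower bound holds even if $f^*$ is known and all labels are observed, since its proof can be realized with $X=Y=Z$.

**Theorem 4.4 (Lower bound).** Let $40\le m\le N$. If a post-processing satisfies $\sup_P\mathcal E_P(\hat g)\le c\sqrt{m/N}$, then
$$\sup_P\mathcal U_P(\hat g)\ge c\,\frac{\kappa(m)}{\sqrt{mN}}.$$

**Families that do not enforce independence.** Some families impose less than independence. An example is parity with respect to age and to income separately. The natural benchmark is then $\mathcal R^*_{\mathcal A}(P)\le\mathcal R^*(P)$, the infimum of $\mathbf E(G-Z)^2$ over randomized predictions $G\in[0,1]$ with zero unfairness on $\mathcal A$. The same algorithm competes with it.

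**Theorem 4.5.** Let $m\in[N]$ and $\bar\Gamma=\max_{j\le N}\kappa(j)/\sqrt{(j\vee m)N}$. Take $\eta=\sqrt{m/N}$ and $\Delta=C_1N\bar\Gamma\log^3N$, where $C_1$ is a suitable absolute constant. Then for every $\mathcal A$ and every $P$,
$$\mathbf E(\hat g-Z)^2\le\mathcal R^*_{\mathcal A}(P)+C\sqrt{m/N},\qquad \mathcal U_P(\hat g)\le C\,\bar\Gamma\log^3N.$$

Theorem 4.4 applies a fortiori to this benchmark. So Theorem 4.5 is optimal up to logarithms whenever $\kappa$ is nondecreasing up to logarithmic factors. This includes every infinite family of boxes in $\mathbb R^d$.

## 5 Conclusion and perspectives

We have shown that the fast distribution-free guarantee of barycenter post-processing extends to arbitrary families of groups, with a rate set by their discrepancy. The resulting trade-off with risk is sharp for halfspaces and within one logarithm for every infinite family. Three questions remain: whether that logarithm can be removed in general, whether the supremum in (6) can be moved inside the expectation, and whether a practical algorithm attains the same bounds. The present procedure solves many linear programs per prediction, and we have not evaluated it empirically.

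# Appendix

Appendix A deduces the results of Section 2 from those of Section 4. Appendices B to E prove the latter. Cited results are stated where they are first needed.

## A The optimal trade-off

**Theorem A.1 ([17, 18]).** If a family has $O(j^d)$ distinct traces on any $j$ points, where $d>1$, then its combinatorial discrepancy on $m$ points is $O(m^{1/2-1/(2d)})$. For boxes in $\mathbb R^d$ the discrepancy is $O_d(\log^{d-1/2}(2m))$.

For $d\ge2$, the first bound covers halfspaces in $\mathbb R^d$ and, by Sauer's lemma, families of VC dimension at most $d$. For intervals of the line, alternating signs give $\kappa\le1$.

The second part of the next lemma is known [1, 3]. We include a short Fourier proof in the spirit of [6].

**Lemma A.2.** Every infinite family has $\kappa(m)\ge1/4$. Halfspaces in $\mathbb R^d$ have $\kappa(m)\gtrsim_d m^{1/2-1/(2d)}$.

*Proof.* Choose a point $s_1$ that belongs to some but not all members of $\mathcal A$. It splits $\mathcal A$ into two parts. Keep an infinite part, pick $A_1$ in the other, and repeat within the part kept. This gives $\mathbf 1_{A_j}(s_i)=b_i$ for $j>i$, and $\mathbf 1_{A_i}(s_i)=1-b_i$.

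By Ramsey's theorem, we may pass to a subsequence on which $b_i$ is constant and $\mathbf 1_{A_j}(s_i)$ is constant over $j<i$. On $\{s_1,\dots,s_m\}$, the functions $\mathbf 1_{A_j}-\mathbf 1_{A_{m+1}}$ are then, up to sign, either the indicators of the sets $\{s_j\}$ or those of the sets $\{s_j,\dots,s_m\}$. In both cases $\|u\|_\infty\le4\|u\|_{\mathcal A}$, which proves the first claim.

For halfspaces, take $m$ distinct points of $\{0,\dots,L-1\}^d$, where $L=\lceil m^{1/d}\rceil$. For $\omega\in[0,1]^d$,
$$e^{2\pi \mathrm i\langle\omega,s_j\rangle}=1+2\pi \mathrm i\int_0^{dL}e^{2\pi \mathrm ir}\,\mathbf 1\{\langle\omega,s_j\rangle\ge r\}\,dr.$$
Hence $|\sum_ju_je^{2\pi \mathrm i\langle\omega,s_j\rangle}|\le(1+2\pi dL)\|u\|_{\mathcal A}$. By Parseval's identity, the same bound holds for $\|u\|_2$. Finally, $\|u\|_1=m$ implies $\|u\|_2\ge\sqrt m$. ∎

*Proof of Theorem 2.3.* For the lower bound, apply Theorem 4.4 with each $j\in\{m,\dots,N\}$ in place of $m$. For the upper bound, Lemma A.2 and $\sum_{m<j\le N}1/j\le\log(N/m)$ give
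$$\Theta_N(m)/\sqrt N\le\big(4+\log(N/m)\big)\,\Gamma_N(m).$$
Now apply Theorem 4.2. ∎

*Proof of Corollary 2.4.* Summing the discrepancy bounds above gives $\Theta_N(m)\lesssim_d m^{-1/(2d)}$ in items 1 and 3, and $\Theta_N(m)\lesssim_d m^{-1/2}\log^{d-1/2}N$ in item 2. Apply Theorem 4.2 with $m=\lfloor N\epsilon^2/C^2\rfloor$. For the lower bounds, apply Theorem 4.4 with $m=\lceil N\epsilon^2/c^2\rceil$, together with Lemma A.2. ∎

## B Proof of Proposition 4.1

Let $\sigma_i=1$ if $i\in H$ and $\sigma_i=-1$ otherwise. Under $\mathbb E_H$ these are independent uniform signs. Put $e_i=\bar V_i-V_i$. The following lemma is deterministic and uses no property of program (2).

**Lemma B.1.** For every $t$, $\ \sum_{i=1}^N|e_i(t)|\le C/\eta$.

*Proof.* Let $\bar\nu=\mathbb E_H\nu^H$, so that $\nu_i^\pm=\bar\nu\pm\mathbb E_H[\sigma_i\nu^H]$. For $u\in(0,1)$ and $y=Q_{\bar\nu}(u)$, put $p(u,H)=\nu^H(\{y\})/\bar\nu(\{y\})$. Then $\int_0^1p(u,H)\,du=1$ and $\mathbb E_Hp(u,H)=1$. With $B_i(u)=\int_0^u\mathbb E_H[\sigma_ip(u',H)]\,du'$, we have
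$$V_i(t)=\eta u-(2-\eta)B_i(u)\qquad\text{at }u=F_{\bar\nu}(t).\tag{7}$$

*Increments.* Let $J\subset[0,1]$ be an interval of length $r$, and let $B_i(J)$ be the increment of $B_i$ over $J$. The variable $h=\int_Jp(u,H)\,du$ lies in $[0,1]$ and has mean $r$. For any unit vector $x$, Hölder's inequality gives
$$\sum_ix_iB_i(J)=\mathbb E_H\Big[h\sum_ix_i\sigma_i\Big]\le\|h\|_{4/3}\,\Big\|\sum_ix_i\sigma_i\Big\|_4\le3^{1/4}r^{3/4}.$$
Thus $\sum_iB_i(J)^2\le2r^{3/2}$.

*Oscillations.* Let $\omega_i(J)$ be the oscillation of $B_i$ on $J$, and let $\mathcal J_l$ be the partition of $J$ into $2^l$ equal intervals. Up to a null set, any subinterval of $J$ is a disjoint union of at most two members of each $\mathcal J_l$. Hence $\omega_i(J)\le2\sum_{l\ge0}(\sum_{J'\in\mathcal J_l}B_i(J')^2)^{1/2}$. By Minkowski's inequality,
$$\Big(\sum_i\omega_i(J)^2\Big)^{1/2}\le2\sum_{l\ge0}\big(2^{l+1}(r2^{-l})^{3/2}\big)^{1/2}\le Cr^{3/4}.\tag{8}$$

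*Conclusion.* If $e_i(t)\ge0$, then $e_i(t)\le V_i(t')-V_i(t)$ for some $t'\le t$. If $e_i(t)<0$, then $t<1$ and $|e_i(t)|=V_i(t)-V_i(1)$. In both cases $|e_i(t)|$ is bounded by the decrease of $V_i$ over an interval with endpoint $t$.

Let $u=F_{\bar\nu}(t)$ and $J_l=[u-2^{-l},u+2^{-l}]\cap[0,1]$. By (7) and the inequality $2a-b\le a^2/b$ for $b>0$,
$$|e_i(t)|\le\sup_{u'}\big(2|B_i(u')-B_i(u)|-\eta|u'-u|\big)\le\sup_{u'\ne u}\frac{|B_i(u')-B_i(u)|^2}{\eta|u'-u|}\le\frac1\eta\sum_{l\ge0}2^{l+1}\omega_i(J_l)^2.$$
Summing over $i$ and using (8) gives the bound $C\eta^{-1}\sum_l2^{-l/2}$. ∎

*Proof of (5).* Fix $A\in\mathcal A$ and $t$. Put
$$\psi_i^H=\mathbf 1_A(S_i)\big(F_{\pi_i^H}(t)-F_{\nu^H}(t)\big),\qquad \psi_i=\mathbb E_H[\psi_i^H\mid i\in H].$$
By the constraint in (2),
$$\Big|\sum_i\psi_i\Big|=2\,\Big|\mathbb E_H\sum_{i\in H}\psi_i^H\Big|\le2\Delta.\tag{9}$$
By (4),
$$\mathbf 1_A(S)\hat F_N(t)=\mathbf 1_A(S)F_{\nu_N^-}(t)+(1-\eta)\psi_N+\mathbf 1_A(S)e_N(t).\tag{10}$$
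Exchangeability, (9) and Lemma B.1 give $|\mathbf E\psi_N|\le2\Delta/N$ and $\mathbf E|e_N(t)|\le C/(N\eta)$. The measure $\nu_N^-$ is a function of $\mathcal D$, so it is independent of $S$. Therefore
$$\big|\mathbf P(\hat g\le t,S\in A)-\mathbf P(S\in A)\,\mathbf EF_{\nu_N^-}(t)\big|\le\frac{2\Delta}N+\frac C{N\eta}.$$
Combining this with the same bound for $A=\mathcal S$ proves (5). ∎

*Proof of (6).* Let $\mathbf E_j$ denote integration over $W_j$. These operators are commuting orthogonal projections of $L^2(\mathbf P)$. Applying $\mathbf E_N$ to (10), for $A$ and for $\mathcal S$, we see that it suffices to prove
$$\|\mathbf E_N\psi_N\|_2\le2\Delta/N+C/\sqrt N.\tag{11}$$

For $j\ne i$, put $c_{ij}=\mathbb E_H[\sigma_j\psi_i^H\mid i\in H]$. Then $\psi_i-c_{ij}=\mathbb E_H[\psi_i^H\mid i\in H,\ j\notin H]$ does not depend on $W_j$. Bessel's inequality gives $\sum_{j\ne i}c_{ij}^2\le1$. By symmetry,
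$$\|\psi_i-\mathbf E_j\psi_i\|_2^2\le\mathbf Ec_{ij}^2\le\frac1{N-1}.\tag{12}$$

Let $\zeta_i=\psi_i-\mathbf E_i\psi_i$. For $i\ne j$ and $\Pi=(1-\mathbf E_i)(1-\mathbf E_j)$, inequality (12) gives $\mathbf E\zeta_i\zeta_j=\mathbf E[\Pi\psi_i\cdot\Pi\psi_j]\le1/(N-1)$. Also $\mathbf E\zeta_i^2\le1$. Together with (9), this yields
$$\Big\|\frac1N\sum_i\mathbf E_i\psi_i\Big\|_2\le\frac{2\Delta}N+\sqrt{\frac2N}.$$
Swapping $W_i$ and $W_N$ shows that $\mathbf E_i\mathbf E_N\psi_i=\mathbf E_i\mathbf E_N\psi_N$. So (12) gives $\|\mathbf E_i\psi_i-\mathbf E_N\psi_N\|_2\le2/\sqrt{N-1}$, and (11) follows. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

A set $\mathcal G\subset\mathbb R^k$ *$t$-shatters* $J\subset[k]$ if there are levels $(b_i)_{i\in J}$ with the following property: for each $J'\subset J$, some $g\in\mathcal G$ has $g_i\ge b_i+t$ on $J'$ and $g_i\le b_i$ on $J\setminus J'$. Let $v(\mathcal G,t)$ be the largest size of such a set $J$. Dudley's inequality combined with [20, Theorem 1.2] gives the following.

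**Theorem C.1.** For bounded $\mathcal G\subset\mathbb R^k$ and independent uniform signs $\xi_i$,
$$\mathbf E\sup_{g\in\mathcal G}\sum_i\xi_ig_i\le C\sqrt k\int_0^\infty\sqrt{v(\mathcal G,t)}\,dt.$$

Given points $s_1,\dots,s_k$, let $\mathcal K$ be the convex hull of the vectors $\pm(\mathbf 1_A(s_i))_i$, $A\in\mathcal A$. Then $\|u\|_{\mathcal A}=\max_{\varphi\in\mathcal K}\langle u,\varphi\rangle$.

**Lemma C.2.** Let $\mathcal G$ be obtained from $R\mathcal K$ by applying a nondecreasing 1-Lipschitz map to each coordinate. If $v(\mathcal G,t)\ge j\ge1$, then $t\le2R\kappa(j)/j$.

*Proof.* Let $u$ be supported on a shattered set of size $j$. Realize the sign pattern of $u$ and its opposite in $\mathcal G$, and let $\varphi,\varphi'\in R\mathcal K$ be preimages of the two vectors. Then $u_i(\varphi_i-\varphi_i')\ge t|u_i|$ for all $i$. Hence $t\|u\|_1\le2R\|u\|_{\mathcal A}$. Minimize over $\|u\|_1=j$. ∎

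From now on, write $\Theta=\Theta_N(m)$.

**Lemma C.3 (Balancing one digit).** There is an absolute constant $K\ge1$ with the following property. Fix $k\le N$ points and weights $w\in[0,1]^k$, and let $\xi_i$ be independent uniform signs. Then
$$T=\min\Big\{\sum_i(w_i-a_i)\ :\ 0\le a_i\le w_i,\ \ \|(a_i\xi_i)_i\|_{\mathcal A}\le8K\Theta\sqrt k\Big\}$$
satisfies $\mathbf ET\le3K\sqrt{mk}$.

*Proof.* Assume $k\ge1$. Put $D=8K\Theta\sqrt k$ and $\chi(x)=(x\wedge1)\vee(-1)$. The program is feasible, so linear programming duality gives
$$T=\sup_{R\ge0}\ \sup_{\varphi\in R\mathcal K}\Big[\sum_iw_i\,(1\wedge\xi_i\varphi_i)-RD\Big].$$
Since $1\wedge x\le\chi(x)$ and $\chi$ is odd,
$$T\le\sup_{R\ge0}\,[\Psi(R)-RD],\qquad\text{where }\ \Psi(R)=\sup_{\varphi\in R\mathcal K}\sum_i\xi_iw_i\chi(\varphi_i).$$

Let $\mathcal G=\{(w_i\chi(\varphi_i))_i:\varphi\in R\mathcal K\}$. By Lemma C.2, $v(\mathcal G,t)\ge j$ forces $t\le2\wedge(2R\kappa(j)/j)$. Therefore
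$$\int_0^\infty\sqrt{v(\mathcal G,t)}\,dt\le\sum_{j=1}^k\big(\sqrt j-\sqrt{j-1}\big)\Big(2\wedge\frac{2R\kappa(j)}j\Big)\le2\sqrt m+2R\Theta.$$
By Theorem C.1, $\mathbf E\Psi(R)\le K\sqrt k(\sqrt m+R\Theta)$ for an absolute $K\ge1$. This fixes $K$.

Let $R_l=2^l\sqrt m/\Theta$. Then
$$\mathbf E\Psi(R_l)\le2^{l+1}K\sqrt{mk}\qquad\text{and}\qquad R_{l-1}D=2^{l+2}K\sqrt{mk}.$$
As $\Psi$ is nonnegative and nondecreasing,
$$T\le\Psi(R_0)+\sum_{l\ge1}\big(\Psi(R_l)-R_{l-1}D\big)_+.$$
Changing one sign changes $\Psi(R)$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}\Psi(R)\le k$. Using $(x-b)_+\le x^2/(4b)$ for $b>0$, we obtain
$$\mathbf ET\le2K\sqrt{mk}+\sum_{l\ge1}\frac k{2^{l+3}K\sqrt{mk}}\le3K\sqrt{mk}.\qquad∎$$

A dyadic interval $I\subset[0,1)$ has *level* $\ell$ if $|I|=2^{-\ell}$. Its Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For a nondecreasing $Q:[0,1)\to[0,1]$, the oscillations $\operatorname{osc}_IQ$ sum to at most $1$ on each level.

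**Lemma C.4 (From digits to predictions).** Let $Q$ be as above and let $U_i\in[0,1)$ for $i\in H$. For each $i$, let $1=a_{i,-1}\ge a_{i,0}\ge a_{i,1}\ge\cdots$ be a sequence that is eventually zero. For $I$ of level $\ell$, put
$$d_I=\big\|\big(a_{i,\ell}\,h_I(U_i)\big)_{i\in H}\big\|_{\mathcal A},\qquad r_I=\sum_{i\in H:\,U_i\in I}(a_{i,\ell-1}-a_{i,\ell}).$$
If $d_I\le\Delta\sqrt{|I|}/2$ for all $I$, then
$$\mathrm{val}(H)\le\sum_{i\in H}(Q(U_i)-Z_i)^2+2\sum_Ir_I\operatorname{osc}_IQ+2.$$

*Proof.* Let $\lambda_{i,\ell}$ be the uniform law on the level-$\ell$ interval containing $U_i$. Define the probability measure
$$\mu_i=\sum_{\ell\ge0}(a_{i,\ell-1}-a_{i,\ell})\lambda_{i,\ell}=\lambda_{i,0}+\sum_{\ell\ge0}a_{i,\ell}(\lambda_{i,\ell+1}-\lambda_{i,\ell}).$$
If $I\ni U_i$ has level $\ell$, then $\lambda_{i,\ell+1}-\lambda_{i,\ell}$ has density $h_I(U_i)h_I/|I|$. The primitive of $h_I/|I|$ lies in $[0,1/2]$ and vanishes outside $I$. Hence, for $u\in[0,1]$,
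$$\big\|(F_{\mu_i}(u)-u)_{i\in H}\big\|_{\mathcal A}\le\frac12\sum_{I\ni u}d_I\le\frac\Delta4\sum_{\ell\ge0}2^{-\ell/2}\le\Delta.$$

Let $Q^\circ=\lceil NQ\rceil/N$. Its sublevel sets are initial intervals, and the $\mu_i$ have no atoms. So the images under $Q^\circ$ of the $\mu_i$ and of the uniform law form a feasible point of (2). Its cost is bounded by integrating
$$(Q^\circ(u)-Z_i)^2\le(Q(U_i)-Z_i)^2+2|Q(u)-Q(U_i)|+2/N$$
against the first expression for $\mu_i$. ∎

*Proof of Theorem 4.2.* The fairness bound follows from (5), since $1/(N\eta)\le\Theta/\sqrt N$.

For the risk, fix $H$ and take $Q=\bar Q$. Let $U_i$ be the ranks in (1), randomized independently. Conditionally on all the $S_i$, they are i.i.d. uniform. Put $k_I=\#\{i\in H:U_i\in I\}$.

We choose the $a_{i,\ell}$ by induction on $\ell$. For $I$ of level $\ell$, treat the points with $U_i\in I$ as follows.

- If $k_I\le2N|I|$, let $(a_{i,\ell})$ be a minimizer in Lemma C.3, selected by a fixed rule, for the weights $a_{i,\ell-1}$ and the signs $h_I(U_i)$.
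- Otherwise set $a_{i,\ell}=0$.

All weights vanish once $2^\ell>2N$. With $C_0=24K$, we have $d_I\le8K\Theta\sqrt{2N|I|}\le\Delta\sqrt{|I|}/2$.

Given the $S_i$, the first $\ell$ binary digits of the $U_i$ determine the points in $I$ and their weights $a_{i,\ell-1}$. Conditionally on these digits, the signs of those points are independent and uniform. Lemma C.3 therefore gives
$$\mathbf Er_I\le3K\sqrt{2mN|I|}+\mathbf E\big[k_I\mathbf 1\{k_I>2N|I|\}\big]\le C\sqrt{mN|I|}.$$
For the last step, note that $k_I\le2(k_I-\mathbf Ek_I)$ on the event shown, and that $\operatorname{Var}k_I\le N|I|$. Summing over levels in Lemma C.4,
$$\mathbf E\,\mathrm{val}(H)\le|H|\,\mathcal R^*(P)+C\sqrt{mN}.\tag{13}$$

Finally, (4) and exchangeability give
$$\mathbf E(\hat g-Z)^2\le\eta+\frac1N\,\mathbf E\sum_i\int(y-Z_i)^2\,d\pi_i(y)=\eta+\frac2N\,\mathbb E_H\,\mathbf E\,\mathrm{val}(H).\tag{14}$$
Since $\mathbb E_H|H|=N/2$, the result follows. ∎

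*Proof of Corollary 4.3.* Let $Z^*=f^*(X,S)$. We have the identity
$$(\hat g-Z^*)^2-(g^*-Z^*)^2=(\hat g-Z)^2-(g^*-Z)^2+2(\hat g-g^*)(Z-Z^*).$$
Condition on $\hat f$. Since $g^*$ is independent of $S$, (1) gives $\mathbf E(g^*-Z)^2\ge\mathcal R^*(P)$. The first claim now follows from Theorem 4.2 and $|\hat g-g^*|\le1$.

For the second claim, the laws of $(S,Z^*,g^*,\hat g)$ are tight. Let $(S,Z^*,g^*,G)$ be a limit in law along a subsequence. Let $A\in\mathcal A$ and let $\varphi$ be a smooth function on $[0,1]$. The unfairness tends to zero, so $\operatorname{Cov}(\mathbf 1_A(S),\varphi(\hat g))\to0$. The law of $S$ is fixed, so we can approximate $\mathbf 1_A$ in $L^1$ by bounded continuous functions and conclude that $\operatorname{Cov}(\mathbf 1_A(S),\varphi(G))=0$. Halfspaces determine finite signed measures, and so do boxes. Hence $G$ is independent of $S$.

By the first claim, $G$ attains equality throughout (1) for the score $Z^*$. Equality in the second inequality identifies the law of $G$ as the barycenter. Equality in the first makes the coupling of $Z^*$ and $G$, given $S$, the unique monotone one. As $Z^*$ has no conditional atoms, $G=g^*$ almost surely. This holds for every subsequential limit, so $\mathbf E|\hat g-g^*|\to0$. ∎

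## D Proof of Theorem 4.4

We may assume that $\kappa=\kappa(m)>0$. Let $s_1,\dots,s_m$ attain the maximum in Definition 2.2; they are then distinct. Put
$$k=N/m,\qquad h=\frac1{4\sqrt k},\qquad\tau=10^{-4}.$$
Assume that $\sup_P\mathcal E_P(\hat g)\le\tau h$, and let $\delta=\sup_P\mathcal U_P(\hat g)$.

For $\theta\in\{0,1,2\}^m$ with mean $\bar\theta$, define $P_\theta$ as follows. The attribute $S$ is uniform on the $s_j$. Given $S=s_j$, the score $Z$ is Bernoulli with parameter $\frac12-h+h\theta_j$.

Randomly changing some ones to zeros makes $Z$ Bernoulli$(\frac12-h)$ independently of $S$. Hence $\mathcal R^*(P_\theta)\le h\bar\theta$. With $B=\mathbf 1\{\hat g>1/2\}$, it follows that
$$\mathbf P_\theta(B\ne Z)\le4\,\mathbf E_\theta(\hat g-Z)^2\le4h(\bar\theta+\tau).\tag{15}$$

Now draw the $\theta_j$ independently, with probabilities $1-2\tau,\tau,\tau$ for the values $0,1,2$. Let $J$ be the index such that $S=s_J$, and put $\alpha_r=\mathbf P(B\ne Z\mid\theta_J=r)$.

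**Fairness makes $\alpha_1$ large.** Let $q_j=\mathbf P_\theta(B=1\mid S=s_j)$, and let $\bar q$ be the mean of the $q_j$. Definition 2.1 at $t=1/2$ gives $\|(q_j-\bar q)_j\|_{\mathcal A}\le m\delta$. By the choice of the points,
$$\frac1m\sum_j|q_j-\bar q|\le\frac{m\delta}\kappa.$$
By (15), $\bar q\le\frac12-h+5h\bar\theta+4h\tau$. Also $\mathbf E[\bar\theta\mid\theta_J=1]\le3\tau+1/40$ and $\mathbf P(\theta_J=1)=\tau$. Therefore
$$\frac12-\alpha_1\le\mathbf E[q_J\mid\theta_J=1]\le\frac12-h+19\tau h+\frac h8+\frac{m\delta}{\kappa\tau},$$
which gives
$$\alpha_1\ge0.87\,h-\frac{m\delta}{\kappa\tau}.\tag{16}$$

**Accuracy makes $\alpha_1$ small.** Condition on $S_1,\dots,S_N$ and on $(\theta_j)_{j\ne J}$. The joint law of these variables does not depend on $\theta_J$. Let $n_J=\#\{i\le N:S_i=s_J\}$, and let $L_r$ be the conditional probability mass function of $(Z_1,\dots,Z_N)$ when $\theta_J=r$. Since $(\frac12-h)(\frac12+h)=\frac14(1-4h^2)$,
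$$L_1=(1-4h^2)^{-n_J/2}\sqrt{L_0L_2}.$$
When $n_J\le6k$, the prefactor is at most $(1-\frac1{4k})^{-3k}\le(4/3)^3<3$. The variable $n_J-1$ is binomial with mean and variance at most $k$. Chebyshev's inequality thus gives $\mathbf P(n_J>6k)\le1/(16k)\le h/4$. By the Cauchy–Schwarz inequality,
$$\alpha_1\le h/4+3\sqrt{\alpha_0\alpha_2}.$$
Averaging (15) over $\theta$ gives $(1-2\tau)\alpha_0+\tau\alpha_2\le16\tau h$. Hence
$$\sqrt{\alpha_0\alpha_2}\le\frac{8\tau h}{\sqrt{\tau(1-2\tau)}}\le0.081\,h,$$
and $\alpha_1\le h/2$. Comparing with (16), we get $\delta\ge0.37\,\tau h\kappa/m\ge c\,\kappa/\sqrt{mN}$. ∎

## E Proof of Theorem 4.5

The ranks are no longer independent of the sensitive attributes, so the induction of Appendix C does not apply. We instead confine the weights of different levels to consecutive bands, which lets us treat each dyadic interval separately. We use the following covering bound.

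**Theorem E.1 ([2]).** For $0<t\le1$, any $\mathcal G\subset[-1,1]^k$ has a $t$-net in $\ell_\infty$ whose log-cardinality is at most $C\,(1\vee v(\mathcal G,ct))\log^2(2k/t)$.

Let $G\in[0,1]$ have zero unfairness. Let $Q$ be its quantile function and $U$ its randomized rank, so that $G=Q(U)$. Then $\mathbf P(U\le u,S\in A)=u\,\mathbf P(S\in A)$ for all $A\in\mathcal A$. Viewing $\mathcal K$ as a class of functions on $\mathcal S$, we get
$$\mathbf E[h_I(U)\varphi(S)]=0\qquad\text{for all dyadic }I\text{ and all }\varphi\in\mathcal K.\tag{17}$$
Fix a nonempty $H$, and let $(S_i,Z_i,U_i)_{i\in H}$ be independent copies of $(S,Z,U)$.

**Choice of the weights.** Put $\rho_\ell=\sqrt{m2^\ell/N}$. Call a level $\ell$ *active* if $\rho_{\ell+1}\le1$. On inactive levels, set $a_{i,\ell}=0$. On active levels, choose $a_{i,\ell}\in[1-\rho_{\ell+1},1-\rho_\ell]$ so as to minimize each $d_I$.

These weights are nonincreasing in $\ell$, and $a_{i,\ell-1}-a_{i,\ell}\le\rho_{\ell+1}$. Hence
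$$\mathbf Er_I\le N|I|\,\rho_{\ell+1}=\sqrt{2mN|I|}.\tag{18}$$

Fix $I$ on an active level, so that $N|I|\ge m$. Put $\rho=\rho_\ell/5$ and $T_i(\varphi)=h_I(U_i)\varphi(S_i)$. The band has its centre in $[0,1]$ and half-width at least $\rho$. The minimax theorem therefore gives
$$d_I\le\Omega:=\sup_{\varphi\in\mathcal K}\sum_{i\in H}\big(T_i(\varphi)-\rho|T_i(\varphi)|\big).$$

**Symmetrization.** We symmetrize while keeping the negative term, as in [15]. Put $\tilde T_i=T_i-\frac\rho2|T_i|$. By (17),
$$T_i-\rho|T_i|=\tilde T_i-\mathbf E\tilde T_i-\tfrac\rho2\big(|T_i|+\mathbf E|T_i|\big).$$
Introduce an independent copy of the sample and independent uniform signs $\xi_i$. Jensen's inequality and $|\tilde T_i|\le2|T_i|$ give, for every $D$,
$$\mathbf E(\Omega-2D)_+\le2\,\mathbf E(\Omega'-D)_+,\qquad\Omega'=\sup_{g\in\mathcal G}\Big(\langle\xi,g\rangle-\frac\rho4\|g\|_1\Big),\tag{19}$$
where $\mathcal G=\{(\tilde T_i(\varphi))_{i\in H}:\varphi\in\mathcal K\}$. Note that $\Omega'\le2N$.

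**Chaining.** By Chernoff's bound, $k_I\le CN|I|\log N$ with probability at least $1-N^{-3}$. Condition on such a sample.

For $0\le l\le L=\lceil\log_2N\rceil$, put $t_l=2^{-l}$ and $v_l=v(\mathcal K,ct_l)$, computed on the sample points. We have $v_l\ge1$ because $\mathcal S\in\mathcal A$, and Lemma C.2 gives $t_lv_l\le C\kappa(v_l)$. The set $\mathcal G$ is a coordinatewise 2-Lipschitz image of $\mathcal K$. By Theorem E.1, it has a $t_l$-net of log-cardinality at most $Cv_l\log^2N$.

For $g\in\mathcal G$, let $g^l$ be a nearest point of this net, with all coordinates of modulus at most $2t_l$ set to zero. Put $g^{-1}=0$. Then $\|g-g^l\|_\infty\le3t_l$. The increment $g^l-g^{l-1}$ is bounded by $9t_l$, and its support has size at most
$$n_l(g)=\#\{i:|g_i|>t_l\}\le k_I.$$
By Hoeffding's inequality and a union bound, with probability at least $1-N^{-3}$, all $g$ and $l$ satisfy
$$\langle\xi,g^l-g^{l-1}\rangle\le Ct_l\sqrt{n_l(g)\,v_l}\,\log N.\tag{20}$$

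Put $M=N\bar\Gamma\sqrt{|I|}$. Since $\kappa(1)=1$, we have $M\ge1$. There are two cases.

- If $v_l\le m$, the right side of (20) is at most
$$\tfrac\rho8\,t_ln_l(g)+C\rho^{-1}t_lv_l\log^2N\le\tfrac\rho8\,t_ln_l(g)+CM\log^2N.$$
- If $v_l>m$, it is at most $C\kappa(v_l)\sqrt{k_I/v_l}\,\log N\le CM\log^2N$.

Now sum over $l$, using $\sum_lt_ln_l(g)\le2\|g\|_1$ and $\langle\xi,g-g^L\rangle\le3$. With probability at least $1-2N^{-3}$, we get $\Omega'\le D:=CM\log^3N$, where we may take $D\ge1$.

**Conclusion.** By (19) and Markov's inequality, $\mathbf P(d_I>3D)\le8N^{-2}$. There are fewer than $N$ intervals on active levels, and $d_I=0$ on the others. For $C_1$ large enough, the hypothesis of Lemma C.4 therefore holds with probability at least $1-8/N$. When it fails, we use $\mathrm{val}(H)\le N$. With (18), this gives
$$\mathbf E\,\mathrm{val}(H)\le|H|\,\mathbf E(G-Z)^2+C\sqrt{mN}.$$
Insert this in (14) and take the infimum over $G$ to obtain the risk bound. The fairness bound follows from (5), since $1/(N\eta)=1/\sqrt{mN}\le\bar\Gamma$. ∎
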